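# A Sharp Threshold for Single-Loop Iterative Differentiation in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop iterative differentiation (ITD) is a common way to train bilevel models, and its hypergradient is biased. Recent work bounds its stationarity error by $\mathcal O(\kappa^3/K+\kappa^2)$, where the order of the second term is optimal. We ask whether this guarantee can be strengthened so that ITD at least reaches its own biased equilibrium. For linearly coupled problems whose inner and outer losses are strongly convex, with condition numbers $\kappa$ and $\kappa_f$, the answer changes exactly at $(\sqrt\kappa-1)(\sqrt{\kappa_f}-1)=2$. Below this curve, single-loop ITD converges linearly. Above it, every randomized algorithm needs $e^{\Omega(d)}$ queries to find an approximate ITD equilibrium in dimension $d$, even with derivatives of all orders. This holds although the equilibrium is unique, ITD converges to it, and the true objective is a known isotropic quadratic. Above the curve we also prove PPAD-hardness and, for $\kappa\ge2$, determine the smallest efficiently attainable residual up to an absolute constant. For quadratic inner problems we find the exact unrolling depth at which the hardness disappears.

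## 1 Introduction

Bilevel optimization is used in architecture search (Liu et al., 2019), data reweighting (Ren et al., 2018) and hyperparameter tuning (Shaban et al., 2019). We study the problem

$$
\min_{x\in\mathbb R^d}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{1}
$$

where $g(x,\cdot)$ is strongly convex with condition number $\kappa$.

The hypergradient $\nabla\Phi$ is usually estimated by approximate implicit differentiation (AID) or iterative differentiation (ITD). Their **single-loop** versions take one warm-started inner step per outer step. Zhou et al. (2026), improving on Ji et al. (2022), bound the average of $\|\nabla\Phi(x_k)\|^2$ by $\mathcal O(\kappa^5/K)$ for single-loop AID and by $\mathcal O(\kappa^3/K+\kappa^2)$ for single-loop ITD. The term $\kappa^2$ matches a lower bound of Ji et al.

The ITD bound suggests a short transient followed by rest at a biased point, but it does not imply this. Under its assumptions, $\|\nabla\Phi\|^2=\mathcal O(\kappa^2)$ holds everywhere. Liu et al. (2019) observed that their one-step method reaches a fixed point in practice and noted the absence of a guarantee. Since the order of the bias is settled, this is the natural direction in which to improve the theory: *can single-loop ITD, or any other algorithm, efficiently reach a point where the ITD update vanishes?*

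We answer this for linearly coupled problems with a strongly convex outer loss of condition number $\kappa_f$. The answer is governed by

$$
D=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2+\Big(\frac{\kappa_f-1}{\kappa_f+1}\Big)^2-1,\tag{2}
$$

which has the same sign as $(\sqrt\kappa-1)(\sqrt{\kappa_f}-1)-2$. When $\kappa=\kappa_f$, the critical value is $3+2\sqrt2\approx5.83$. The contributions are these.

- For $D<0$, single-loop ITD converges linearly from every initialization. The worst-case term $\kappa^2$ can then be replaced by twice the actual limiting error of the instance (Theorem 5.3).
- For $D>0$, reducing the ITD residual below its initial value takes exponentially many queries, for every algorithm (Theorem 5.8). For $\kappa\ge2$, ITD with weight decay attains the best residual possible with subexponential work, up to an absolute constant. Finding an equilibrium is also PPAD-hard (Theorem 5.10).
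- For the assumptions and step sizes of Zhou et al., the exponential lower bound holds at every $\kappa>1$ (Corollary 5.11).
- For ITD with $N$ inner steps on a quadratic inner problem, we locate the transition exactly, for every contractive step-size schedule (Theorem 5.13).

## 2 Related Work

**Table 1.** Guarantees for single-loop ITD and its equilibria. Here $G$ is the ITD field, $\Lambda$ is its natural Lipschitz scale, and $R$ bounds the norm of an equilibrium (Section 4).

| Result | Regime | Quantity | Guarantee |
|---|---|---|---|
| Ji et al. (2022) | general | $\Vert\nabla\Phi\Vert^2$ | $\mathcal O(\kappa^3/K+\kappa^3)$ and $\Omega(\kappa^2)$ |
| Zhou et al. (2026) | general | $\Vert\nabla\Phi\Vert^2$ | $\mathcal O(\kappa^3/K+\kappa^2)$ |
| Theorem 5.3(i) | $D<0$ | $\Vert G\Vert$ | tends to $0$ linearly |
| Theorem 5.3(ii) | $D\ge0$ | $\Vert G\Vert$ | $(D+\epsilon)\Lambda R$ in dimension-free time |
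| Theorem 5.8 | $D>0$, $\kappa\ge2$ | $\Vert G\Vert$ | $\Omega(D\Lambda R)$ after $e^{\Omega(d)}$ queries, for any algorithm |

**Hypergradient-based bilevel optimization.** Stationary points of $\Phi$ can be found at a cost that is polynomial in $\kappa$ and independent of the dimension. Chen, Ji and Zhang (2026) prove a lower bound of order $\kappa^{5/2}$, against an upper bound of order $\kappa^{7/2}$ up to logarithms. Our results show that the biased target of ITD can be exponentially harder to compute than the exact one.

**Truncated and one-step differentiation.** Shaban et al. (2019), Fung et al. (2022) and Bolte et al. (2023) give bias bounds or sufficient conditions for descent. Vicol et al. (2022) study warm-start equilibria as a solution concept. With a cold start, unrolling is gradient descent on a surrogate objective, as analyzed by Zhang and Razaviyayn (2026). With a warm start there need be no such objective. We know of no earlier complexity lower bound for warm-started ITD equilibria.

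**The complexity of fixed points.** Exponential lower bounds based on a hidden path are due to Hirsch, Papadimitriou and Vavasis (1989). Euclidean versions appear in Rubinstein (2016) and Attias et al. (2025), and a smooth version in Bernasconi et al. (2026). Our hard field follows this design, and shifts points along a curve in the spirit of Lin and Sternfeld (1985).

The closest phase transition is that of Anagnostides et al. (2026) for performative stability, whose tractable side includes the anchoring result of Diakonikolas (2025). There an arbitrary map can be inserted directly as the distribution shift. Here the response $y^*$ is linear and known, and the hard map must be hidden in the gradient of one strongly convex function.

The inequality $(\sqrt\kappa-1)(\sqrt{\kappa_f}-1)<2$ itself is the classical condition for the symmetrized product of two positive definite matrices to be positive definite (Strang, 1962; Nicholson, 1979). We show that for ITD it is the exact boundary of computational tractability.

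## 3 Algorithms

### 3.1 Single-Loop ITD

**Algorithm 1.** Choose step sizes $\alpha,\beta>0$, weight decay $\tau\ge0$, and initial points $x_0$ and $\hat y_{-1}=y_0$. For $k=0,1,\dots$, compute

1. $\hat y_k=\hat y_{k-1}-\alpha\nabla_yg(x_k,\hat y_{k-1})$;
2. $\widehat\nabla\Phi(x_k)=\nabla_xf(x_k,\hat y_k)-\alpha\nabla^2_{xy}g(x_k,\hat y_{k-1})\nabla_yf(x_k,\hat y_k)$;
3. $x_{k+1}=x_k-\beta\big(\widehat\nabla\Phi(x_k)+\tau x_k\big)$.

Unless stated otherwise $\tau=0$, which is the method analyzed by Zhou et al. (2026).

### 3.2 ITD with $N$ Inner Steps

The $N$-step method replaces line 1 by $N$ gradient steps with fixed sizes $\alpha_1,\dots,\alpha_N$. It differentiates through these steps while treating the warm start as a constant.

## 4 Definitions and Assumptions

The first assumption collects those of Zhou et al. (2026). It is used only in Corollary 5.11.

**Assumption 4.1.** The function $g$ is $\mu$-strongly convex in $y$, and $f$ is $M$-Lipschitz. Both gradients are $L$-Lipschitz, and $\nabla^2_{xy}g$ and $\nabla_y^2g$ are $\rho$-Lipschitz.

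The threshold concerns the following class.

**Assumption 4.2.** We have $f=f(y)$ and $g(x,y)=g_0(y)-\langle Bx,y\rangle$, where $f,g_0$ are $C^2$ and

$$
\mu_fI\preceq\nabla^2f\preceq L_fI,\qquad \mu I\preceq\nabla^2g_0\preceq LI,\qquad \underline b\|x\|\le\|Bx\|\le b\|x\|.
$$

All six constants are positive.

Linear coupling arises, for example, when $x$ is the vector of training labels in regularized least squares or logistic regression. Write $\kappa=L/\mu$, $\kappa_f=L_f/\mu_f$, and

$$
s=\frac{\kappa-1}{\kappa+1},\quad t=\frac{\kappa_f-1}{\kappa_f+1},\quad a=\frac{L_f+\mu_f}2,\quad \nu=\frac12\Big(\frac1\mu+\frac1L\Big),\quad \Lambda=\alpha a\nu b^2 .
$$

Thus $D=s^2+t^2-1$, $[\mu_f,L_f]=a[1-t,1+t]$ and $[1/L,1/\mu]=\nu[1-s,1+s]$.

**Definition 4.3.** The *ITD field* is $G(x)=\nabla_xf-\alpha\nabla^2_{xy}g\,\nabla_yf$, evaluated at $(x,y^*(x))$. The *residual* at $x$ is $\|G(x)\|$, and an *equilibrium* is a zero of $G$.

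The fixed points of Algorithm 1 are exactly the pairs $(x,y^*(x))$ with $G(x)=0$. Under Assumption 4.2,

$$
G(x)=\alpha B^\top\nabla f(y^*(x)),\tag{3}
$$

so the equilibria do not depend on the step sizes.

**Definition 4.4.** A *query* at $(x,y)$ returns the values and all existing derivatives of $f$ and $g$ there. Algorithms may be adaptive and randomized, with unlimited computation between queries.

**Convention on constants.** We take $0<\alpha\le1/L$. The letters $c$ and $d_0$ denote positive absolute constants, which may change between statements.

## 5 Main Results

### 5.1 Challenges in the Construction and Our Approach

Suppose $g_0(y)=\frac12y^\top Hy$. The inner solution moves in the range of $H^{-1}B$, whereas (3) tests $\nabla f$ against the range of $B$. The matrix $H^{-1}$ can turn a vector through the angle $\arcsin s$, and $\nabla^2f$ can turn it through $\arcsin t$. The condition $D<0$ says that these angles sum to less than $\pi/2$, which makes $G$ strongly monotone.

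Loss of monotonicity does not by itself give hardness. We need to embed a hard field in $\nabla f$ with arbitrarily little curvature to spare. When the angles sum to exactly $\pi/2$, there is a strongly convex quadratic problem whose ITD field vanishes identically. We add a small term that is zero on the range of $y^*$ but has a prescribed normal derivative there. This term leaves $\Phi$ unchanged and supplies the entire ITD field. It remains to build a hard field whose first two derivatives are bounded independently of $d$.

### 5.2 Convergence Analysis of ITD

**Proof Sketch:** 1) Bound the monotonicity of $G$ (Lemma 5.1). 2) Bound the lag of the inner variable (Lemma 5.2). 3) Combine the two in a recursion on unsquared norms, as in the decoupled norm analysis of Zhou et al. (Theorem 5.3).

**Lemma 5.1.** Under Assumption 4.2, for all $x,x'$,

$$
\langle G(x)-G(x'),x-x'\rangle\ge-\tfrac12\alpha a\nu D\,\|B(x-x')\|^2 .
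$$

Moreover, $D$ has the same sign as $(\sqrt\kappa-1)(\sqrt{\kappa_f}-1)-2$.

**Lemma 5.2.** Under Assumption 4.2, $G$ is $4\Lambda$-Lipschitz. Put $q=1-\alpha\mu$ and $z_k=\frac\mu b\|\hat y_k-y^*(x_k)\|$. Then Algorithm 1, with any $\tau\ge 0$, satisfies

$$
\|\widehat\nabla\Phi(x_k)-G(x_k)\|\le4\Lambda z_k,\qquad z_{k+1}\le q\,(z_k+\|x_{k+1}-x_k\|).
$$

**Theorem 5.3.** Suppose Assumption 4.2 holds.

(i) Let $D<0$, $\gamma=\frac12|D|\Lambda(\underline b/b)^2$ and $0<\beta\le\alpha\mu\gamma/(216\Lambda^2)$. There is a unique equilibrium $x^\dagger$, and from every initialization

$$
\|x_k-x^\dagger\|\le(1-\beta\gamma/4)^kE_0,\qquad E_0=\|x_0-x^\dagger\|+z_0 .
$$

If $\nabla^2g_0$ is $\rho$-Lipschitz, put $L_\dagger=\frac{b^2}{\mu^2}\big(L_f+\frac\rho\mu\|\nabla f(y^*(x^\dagger))\|\big)$. Then

$$
\frac1K\sum_{k<K}\|\nabla\Phi(x_k)\|^2\le\frac{8L_\dagger^2E_0^2}{\beta\gamma K}+2\|\nabla\Phi(x^\dagger)\|^2 .\tag{4}
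$$

(ii) Let $D\ge0$ and $\epsilon\in(0,1]$, and suppose some equilibrium has norm at most $R$. Take $x_0=0$, $\tau=(D+\epsilon)\Lambda$ and $\beta=\alpha\mu\tau/(432\Lambda^2)$. Then $\|G(x_k)\|\le(D+2\epsilon)\Lambda R$ after

$$
\mathcal O\Big(\frac1{\alpha\mu(D+\epsilon)^2}\log\frac{4(R+z_0)}{\epsilon R}\Big)
$$

iterations.

**Remark 5.4.** At $D=0$, part (ii) still reaches any accuracy in polynomially many iterations. For $D>0$ it stops at the level $D\Lambda R$. We show next that a level of this order is a barrier for every algorithm.

### 5.3 Lower Bounds Above the Threshold

**Proof Sketch:** 1) Realize any bounded smooth vector field as an ITD field (Lemma 5.5). 2) Construct a field whose only zero lies at the end of an exponentially long hidden path (Lemma 5.7). 3) Transfer its hardness to the bilevel problem (Theorem 5.8).

For $A\ge1$, call a $C^2$ map $F:\mathbb R^d\to\mathbb R^d$ *$A$-regular* if $\|F\|\le1$, $\|F'\|\le A$ and $\|F''\|\le A^2$ everywhere, in operator norm.

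**Lemma 5.5 (Universality).** Fix parameters with $D>0$, a radius $R>0$ and a point $x^\star\in\mathbb R^d$. For every $A$-regular $F$ there is a problem satisfying Assumption 4.2, with $y\in\mathbb R^{2d}$, quadratic $g$ and $y^*(0)=0$, such that

$$
\Phi(x)=\frac{m}{2}\|x-x^\star\|^2,\qquad G(x)=G_0F(x/R),\qquad \frac{c\,sD}{A}\Lambda R\le G_0\le\Lambda R .
$$

For fixed $A$, the function $g$ and the numbers $m,G_0>0$ do not depend on $F$. Each query can be answered from the value and derivatives of $F$ at one point.

**Remark 5.6.** The minimizer $x^\star$ and the field $F$ are chosen independently. Above the threshold, knowing the true objective therefore says nothing about the location of the ITD equilibria.

**Lemma 5.7 (A smooth hidden path).** There are absolute constants $A\ge1$ and $c_1\in(0,1)$ such that, for each $d\ge d_0$, some random $C^\infty$ and $A$-regular field $F$ has the following properties.

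(a) It has exactly one zero $u^\dagger$, and $\frac12\le\|u^\dagger\|\le1$. Also $\|F(u)\|=1$ whenever $\|u-u^\dagger\|\ge\frac13$.

(b) Any algorithm making at most $e^{cd}$ queries to $F$ and all its derivatives outputs a point at distance at least $\frac13$ from $u^\dagger$, with probability at least $1-e^{-cd}$.

(c) Let $q\in[0,1)$, $C_*\ge1$ and $0<\eta\le c_1(1-q)/C_*$. Suppose $u_0=0$, $z_0=0$, and

$$
u_{k+1}=u_k-\eta(F(u_k)+\xi_k),\quad \|\xi_k\|\le C_*z_k,\quad 0\le z_{k+1}\le q(z_k+\|u_{k+1}-u_k\|).
$$

Then $u_k\to u^\dagger$ and $z_k\to0$, while $\|u_k-u^\dagger\|\ge\frac13$ for all $k\le e^{cd}$.

**Theorem 5.8 (Exponential lower bound).** Fix any parameters with $D>0$, any $R>0$, $d\ge d_0$ and $x^\star\in\mathbb R^d$. There is a distribution over $C^\infty$ problems satisfying Assumption 4.2 with these properties.

(a) All the problems have the same quadratic $g$ and the same objective $\Phi(x)=\frac m2\|x-x^\star\|^2$.

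(b) Each has a unique equilibrium $x^\dagger$, and $\|x^\dagger\|\le R$. Single-loop ITD started at $x_0=0$, $y_0=0$ converges to it for every $0<\beta\le c_1\mu^2/(4L_fb^2)$.

(c) For every randomized algorithm making at most $e^{cd}$ queries, the output $x$ satisfies, with probability at least $1-e^{-cd}$,

$$
\|G(x)\|=\|G(0)\|\ge c\,sD\Lambda R .
$$

**Remark 5.9.** For $\kappa\ge2$ we have $s\ge\frac13$. Theorems 5.3(ii) and 5.8 then show that the best worst-case residual attainable with subexponentially many queries is $\Theta(D\Lambda R)$, with absolute constants. The exponent is also of the right order. A net of $(1+8/\epsilon)^d$ points in the ball of radius $R$ contains a point with residual at most $\epsilon\Lambda R$.

The difficulty persists when the functions are given explicitly.

**Theorem 5.10.** Fix rational parameters with $D>0$. For some constant $C$, it is PPAD-hard to find $x$ with $\|G(x)\|\le d^{-C}$. This holds for problems satisfying Assumption 4.2 in which $g$ is quadratic, $f$ and $\nabla f$ can be evaluated to any precision in polynomial time, and an equilibrium of norm at most $\sqrt2$ exists.

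We now return to the setting of Zhou et al. (2026). Their ITD theorem uses $\alpha=1/L$ and a step $\beta\le\mu^2/(32L^3)$, so the next statement covers it.

**Corollary 5.11.** Let $0<\mu<L$, $M>0$, $\alpha=1/L$, $0<\beta\le\mu^2/L^3$ and $d\ge d_0$.

(i) There is a distribution over problems satisfying Assumption 4.1 with $\rho=0$, all with the same convex $\Phi$, on which ITD started at the origin converges to a unique equilibrium. Every algorithm making at most $e^{cd}$ queries has $\|G(x)\|=\|G(0)\|\ge c\,s^5M$ at its output, with probability at least $1-e^{-cd}$.

(ii) If $\kappa\ge2$, some problem satisfying Assumption 4.1 has $\Phi(0)-\min\Phi=\mathcal O(M^2/L)$ and the following behavior. ITD started at the origin converges to the global minimizer of $\Phi$, yet $\|\nabla\Phi(x_k)\|^2\ge c\,\kappa^2M^2$ for all $k\le e^{cd}$.

**Remark 5.12.** Assumption 4.1 gives $\|G\|\le2M$ everywhere. By part (i), for $\kappa\ge2$ no subexponential algorithm improves this trivial bound by more than a constant factor. Under the same assumption, AID drives the *true* hypergradient to zero at a dimension-free rate. Part (ii) shows that the instance-wise bound (4) has no dimension-free counterpart under Assumption 4.1.

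### 5.4 The Critical Unrolling Depth

Let $g_0$ be quadratic with Hessian $H$, and put $\chi(\lambda)=1-\prod_{j=1}^N(1-\alpha_j\lambda)$. Call the schedule *contractive* if $0<\chi<2$ on $[\mu,L]$. The field of $N$-step ITD is

$$
G_N(x)=B^\top H^{-1}\chi(H)\nabla f(y^*(x)).
$$

With extrema taken over $[\mu,L]$, define

$$
s_N=\frac{\max\chi-\min\chi}{\max\chi+\min\chi},\qquad D_N=s_N^2+t^2-1 .
$$

**Theorem 5.13.** Consider Assumption 4.2 with quadratic $g_0$ and $\kappa,\kappa_f>1$, and fix a contractive schedule.

(i) If $D_N<0$, then $N$-step ITD converges linearly to a unique equilibrium for all sufficiently small $\beta$. The rate and the bound on $\beta$ are dimension-free.

(ii) If $D_N>0$, then Theorem 5.8 holds for $G_N$ and $N$-step ITD, with other positive dimension-free values for the residual level and the bound on $\beta$.

(iii) For $\alpha_j=1/L$, the number $D_N$ has the same sign as

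$$
\Big(1-\frac1\kappa\Big)^N-\frac{4\sqrt{\kappa_f}}{(\sqrt{\kappa_f}+1)^2}.
$$

(iv) Let $N_*=\log\sqrt{\kappa_f}\big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. If $N<N_*$, every contractive schedule has $D_N>0$. If $N>N_*$, the Chebyshev schedule has $D_N<0$.

**Remark 5.14.** Take $\kappa=1000$ and $\kappa_f=100$. With inner step $1/L$, equilibria are exponentially hard to find for $N\le1106$, and ITD converges linearly for $N\ge1107$. With the best schedule, the transition lies between $N=36$ and $N=37$.

## 6 Conclusion

For strongly convex, linearly coupled problems, the guarantee for single-loop ITD can be strengthened to linear convergence when $(\sqrt\kappa-1)(\sqrt{\kappa_f}-1)<2$. When the inequality is reversed, its equilibria are exponentially hard to find by any method, even if the bilevel problem itself is trivial. The threshold is a worst-case statement, and individual problems above it may be easy. We have not optimized the iteration counts in Theorem 5.3, and our upper and lower residual levels differ by the factor $s$ as $\kappa\to1$.

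## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 5.1

Put $y=y^*(x)$, $y'=y^*(x')$ and $w=B(x-x')$. Let $\bar H$ and $\bar Q$ be the averages of $\nabla^2g_0$ and $\nabla^2f$ over the segment $[y',y]$. Inner optimality gives $\bar H(y-y')=w$. Hence

$$
\langle G(x)-G(x'),x-x'\rangle=\alpha\langle\bar H^{-1}w,\bar Qw\rangle=\alpha a\nu\langle w+p_1,w+p_2\rangle
$$

for some vectors with $\|p_1\|\le s\|w\|$ and $\|p_2\|\le t\|w\|$. The first claim follows from

$$
2\langle w+p_1,w+p_2\rangle=\|w+p_1+p_2\|^2+\|w\|^2-\|p_1\|^2-\|p_2\|^2\ge-D\|w\|^2 .
$$

Next, $D=s^2t^2-(1-s^2)(1-t^2)$. With $u=\sqrt\kappa$ and $v=\sqrt{\kappa_f}$, it therefore has the sign of

$$
(u^2-1)(v^2-1)-4uv=\big((u-1)(v-1)-2\big)(uv+u+v-1).
$$

The last factor is positive. ∎

### A.2 Proof of Lemma 5.2

The map $y^*$ is $(b/\mu)$-Lipschitz, and $\widehat\nabla\Phi(x_k)=\alpha B^\top\nabla f(\hat y_k)$. Since $\alpha L_fb^2/\mu\le4\Lambda$, this gives the Lipschitz bound and the first inequality. One inner step contracts the distance to the inner solution by $q$, so

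$$
\|\hat y_{k+1}-y^*(x_{k+1})\|\le q\Big(\|\hat y_k-y^*(x_k)\|+\frac b\mu\|x_{k+1}-x_k\|\Big).
$$

The only property of $f$ used here is that $\nabla f$ is $L_f$-Lipschitz. ∎

### A.3 Proof of Theorem 5.3

**Lemma A.1.** Let $\tilde G$ be $\gamma$-strongly monotone and $\bar L$-Lipschitz. Let $q\in[0,1)$ and $0<\beta\le(1-q)\gamma/(6\bar L^2)$. Suppose

$$
x_{k+1}=x_k-\beta(\tilde G(x_k)+\xi_k),\quad\|\xi_k\|\le\bar Lz_k,\quad z_{k+1}\le q(z_k+\|x_{k+1}-x_k\|).
$$

Then $\tilde G$ has a unique zero $\tilde x$, and $\|x_k-\tilde x\|\le(1-\beta\gamma/4)^k(\|x_0-\tilde x\|+z_0)$.

*Proof.* The map $I-\beta\tilde G$ is a contraction with factor $(1-2\beta\gamma+\beta^2\bar L^2)^{1/2}\le1-\beta\gamma/2$. This gives $\tilde x$. With $r_k=\|x_k-\tilde x\|$,

$$
r_{k+1}\le(1-\beta\gamma/2)r_k+\beta\bar Lz_k,\qquad z_{k+1}\le qz_k+\beta\bar L(r_k+z_k).
$$

Put $w=\gamma/(4\bar L)\le\frac14$. Then

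$$
r_{k+1}+wz_{k+1}\le(1-\beta\gamma/4)r_k+\big(q+5\beta\bar L^2/\gamma\big)wz_k .
$$

The second coefficient is at most $1-(1-q)/6\le1-\beta\gamma/4$. Iterating proves the lemma. ∎

*Part (i).* By Lemmas 5.1 and 5.2, Lemma A.1 applies to $\tilde G=G$ with $\bar L=6\Lambda$. The formula $\nabla\Phi=B^\top[\nabla^2g_0(y^*)]^{-1}\nabla f(y^*)$ gives

$$
\|\nabla\Phi(x)\|\le\|\nabla\Phi(x^\dagger)\|+L_\dagger\|x-x^\dagger\| .
$$

Squaring and summing the geometric series yields (4).

*Part (ii).* Lemma 5.1 gives $\langle G(x)-G(x'),x-x'\rangle\ge-\frac\tau2\|x-x'\|^2$. Since $\tau\le2\Lambda$, Lemma A.1 applies to $\tilde G=G+\tau I$ with $\gamma=\tau/2$ and $\bar L=6\Lambda$. If $G(x^\dagger)=0$ and $\|x^\dagger\|\le R$, then

$$
-\tau\langle\tilde x,\tilde x-x^\dagger\rangle\ge-\tfrac\tau2\|\tilde x-x^\dagger\|^2 ,
$$

which rearranges to $\|\tilde x\|\le\|x^\dagger\|$. Hence $\|G(\tilde x)\|\le\tau R$ and

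$$
\|G(x_k)\|\le\tau R+4\Lambda(1-\beta\tau/8)^k(R+z_0).
$$

Finally, $\beta\tau/8=\alpha\mu(D+\epsilon)^2/3456$. ∎

## B Proofs of the Lower Bounds

Let $\theta:\mathbb R\to[0,1]$ be the standard smooth step built from $e^{-1/r}$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$
\sigma(w)=\omega(\|w\|)\,w,\qquad\omega(r)=1-\theta(2r-1)+\theta(2r-1)/r,\qquad \omega(0)=1 .
$$

Then $\sigma(w)=w$ for $\|w\|\le\frac12$, and $\min\{\|w\|,1\}\le\|\sigma(w)\|\le1$ for all $w$. The first two derivatives of $\sigma$ are bounded by an absolute constant $C_\sigma\ge1$.

### B.1 Proof of Lemma 5.5

**A critical quadratic.** Put $s_0=\sqrt{s^2-D/2}$ and $t_0=\sqrt{t^2-D/2}$, so that $s_0^2+t_0^2=1$. Since $D<\min\{s^2,t^2\}$,

$$
s_0\ge\frac s{\sqrt2},\qquad t_0(t-t_0)=\frac{D}{2(1+t/t_0)}\ge\frac D5 .\tag{5}
$$

With $c_\pm=\sqrt{(1\pm s_0)/2}$, define the block matrices

$$
U=\begin{pmatrix}c_+I\\c_-I\end{pmatrix},\quad W=\begin{pmatrix}-c_-I\\c_+I\end{pmatrix},\quad P=\begin{pmatrix}c_-I\\c_+I\end{pmatrix},\quad Q=\begin{pmatrix}I&-t_0I\\-t_0I&I\end{pmatrix}.
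$$

The matrix $(U\ W)$ is orthogonal, $P^\top P=I$, and $Q$ has eigenvalues $1\pm t_0$. From $2c_+c_-=t_0$ we obtain

$$
P^\top QU=0,\qquad U^\top QU=s_0^2I,\qquad P^\top W=s_0I .\tag{6}
$$

Take $B=bP$ and $g_0(y)=\frac12y^\top Hy$, where

$$
H^{-1}=\nu\,\mathrm{diag}\big((1+s_0)I,(1-s_0)I\big).
$$

The spectrum of $H$ lies in $[\mu,L]$, and $H^{-1}P=\nu t_0U$. Thus $y^*(x)=\zeta Ux/R$, where $\zeta=b\nu t_0R$.

**The perturbation.** Put $u^\star=x^\star/R$ and $\delta=(t-t_0)/(2C_\sigma A)$. Define

$$
\psi(y)=\frac1A\big\langle\sigma(AW^\top y),F(U^\top y)\big\rangle,
$$

$$
\varphi(y)=\tfrac12(y-Uu^\star)^\top Q(y-Uu^\star)+\delta\psi(y),\qquad f(y)=a\zeta^2\varphi(y/\zeta).\tag{7}
$$

In a unit direction $Up+Ww$, the second derivative of $\psi$ has absolute value at most

$$
A\|p\|^2+2C_\sigma A\|p\|\|w\|+C_\sigma A\|w\|^2\le2C_\sigma A .
$$

Hence the spectrum of $\nabla^2f$ lies in $a[1-t,1+t]$, and Assumption 4.2 holds.

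**The objective and the field.** We have $\psi(Uu)=0$ and $\nabla\psi(Uu)=WF(u)$. By (3) and (6),

$$
\Phi(x)=\tfrac a2(b\nu s_0t_0)^2\|x-x^\star\|^2,\qquad G(x)=\alpha ba\zeta s_0\delta\,F(x/R).
$$

So $G_0=\Lambda Rs_0t_0\delta\le\Lambda R$, and (5) gives $G_0\ge sD\Lambda R/(15C_\sigma A)$. By (7), a query at $(x,y)$ uses $F$ and its derivatives only at $U^\top y/\zeta$. ∎

### B.2 Proof of Lemma 5.7

Let $J=\lfloor e^{d/4000}\rfloor$, with $d$ large enough that $J\ge24$. Draw independent uniform unit vectors $e_1,\dots,e_{J+2}\in\mathbb R^d$. Call the tuple *good* if $|\langle e_i,e_j\rangle|\le\frac1{20}$ for all $i\ne j$.

We use the cap bound $\Pr[\langle u,e_i\rangle\ge\epsilon]\le e^{-d\epsilon^2/2}$ for a fixed unit vector $u$ and $0\le\epsilon<1$ (Ball, 1997, Lemma 2.2). It shows that the tuple fails to be good with probability at most $(J+2)^2e^{-d/800}$. The field is built from the tuple conditioned on being good. By Gershgorin's theorem, every combination of at most six of its vectors satisfies

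$$
\Big\|\sum_jw_je_j\Big\|^2\ge\frac34\sum_jw_j^2 .\tag{8}
$$

**Step 1: the curve.** For $i\in\mathbb Z$, define the vertices

$$
p_i=\begin{cases}i\,e_1,&i\le1,\\ e_i,&1\le i\le J+2,\\ (i-J-1)\,e_{J+2},&i\ge J+2.\end{cases}
$$

Interpolate them linearly, and convolve with a fixed even smooth probability density supported in $[-\frac14,\frac14]$. The resulting curve is

$$
\Gamma(v)=\sum_i\phi(v-i)\,p_i .
$$

Here $\phi\ge0$ vanishes outside $(-\frac54,\frac54)$, and $\sum_i\phi(v-i)=1$, $\sum_ii\,\phi(v-i)=v$. The polygon has speed at most $2$, so the first three derivatives of $\Gamma$ are bounded by an absolute constant $A_0\ge1$. Also $\Gamma(v)=ve_1$ for $v\le\frac34$, and $\|\Gamma\|\le1$ on $[0,J]$.

Let $S(v)$ be the set of integers $i$ with $|i-v|<\frac54$, each clipped to $[1,J+2]$. It consists of at most three consecutive indices, and $\Gamma(v)$ is a combination of the corresponding $e_j$. If $1\notin S(v)$, the coefficients are nonnegative with sum at least $1$, so their Euclidean norm is at least $1/\sqrt3$. Then (8) gives $\|\Gamma(v)\|\ge\frac12$. For the same reason,

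$$
v'<v,\quad S(v')\cap S(v)=\emptyset\quad\Longrightarrow\quad\|\Gamma(v)-\lambda\Gamma(v')\|\ge\tfrac12\ \text{ for all }\lambda\in\mathbb R.\tag{9}
$$

We claim that, for all $v,v'$,

$$
\|\Gamma(v)-\Gamma(v')\|\ge\tfrac1{10}\min\{|v-v'|,1\}.\tag{10}
$$

By (9), we may assume that $S(v)$ and $S(v')$ meet. Their union $S$ then has at most five consecutive elements. Choose $j_0=0$ if $1\in S$, choose $j_0=J+1$ if $J+2\in S$, and otherwise choose any $j_0\in S$.

The functional $w\mapsto\sum_{j\in S}(j-j_0)w_j$ has norm at most $\sqrt{55}$. It sends the coefficient vector of each vertex $p_i$ involved to $i-j_0$, and hence that of $\Gamma(v)-\Gamma(v')$ to $v-v'$. Now (8) gives (10), because $\sqrt{3/220}>\frac1{10}$. In particular, $\|\Gamma'\|\ge\frac1{10}$.

**Step 2: coordinates near the curve.** Let $r(u)$ be the distance from $u$ to the curve. It is attained because both ends of the curve go to infinity. Fix $r_0>0$ by $4r_0A_0(1+20A_0)=\frac1{200}$, and call $\{r<4r_0\}$ the *tube*.

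Let $u$ lie in the tube. By (10), any two parameters with $\|u-\Gamma(v)\|<4r_0$ differ by less than $80r_0$. Between them we have $\|u-\Gamma\|\le4r_0(1+20A_0)$, and so

$$
|\langle u-\Gamma,\Gamma''\rangle|\le\tfrac1{200}\le\tfrac12\|\Gamma'\|^2 .
$$

The squared distance is therefore strictly convex between them, and the nearest parameter $v(u)$ is unique. The implicit function theorem shows that it is smooth, with

$$
\nabla v=\frac{\Gamma'(v)}{\|\Gamma'(v)\|^2-\langle u-\Gamma(v),\Gamma''(v)\rangle},\qquad\nabla(r^2)=2(u-\Gamma(v)).
$$

Thus the first two derivatives of $v$ and $r^2$ are bounded on the tube by absolute constants. The same holds for $r$ where $r\ge r_0$. Moreover,

$$
\langle\nabla v,u-\Gamma(v)\rangle=0,\qquad\langle\nabla v,\Gamma'(v)\rangle\in[\tfrac23,2].\tag{11}
$$

**Step 3: the field and part (a).** Let $\ell\in(0,r_0]$ be an absolute constant, to be fixed in Step 5. Define

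$$
\pi(v)=v+(-1-v)\,\theta(-1-v)+(J-v)\,\theta\big(2+(v-J)/\ell\big).
$$

This function takes values in $[-2,J]$, and its first two derivatives are bounded in terms of $\ell$. It equals $v$ on $[-1,J-2\ell]$ and $J$ on $[J-\ell,\infty)$. It satisfies $\pi(v)\le-1$ for $v\le-1$, $\pi(v)\ge v$ for $v\le J$, and $\pi(v)\le v+2\ell$ for $v\ge-1$.

On the tube, with $r=r(u)$ and $v=v(u)$, put

$$
T(u)=\big(1-\theta(r/r_0-2)\big)\;\Gamma\Big(\pi\big(v+\ell-(4+\ell)\,\theta(r/r_0-1)\big)\Big),
$$

and put $T=0$ elsewhere. So $T$ points forward along the curve near its center, backward farther out, and to the origin far away. It is smooth, and by Step 2 its first two derivatives are bounded by absolute constants.

Let $u^\dagger=\Gamma(J)$, so that $\frac12\le\|u^\dagger\|\le1$, and let $\epsilon_0=\ell/20$. We show that, for every $u$,

$$
\|u-T(u)\|\ge\epsilon_0\quad\text{or}\quad T(u)=u^\dagger.\tag{12}
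$$

- If $r\ge3r_0$, then $T(u)=0$ lies on the curve, so $\|u-T(u)\|\ge r$.
- If $2r_0\le r\le3r_0$, then $T(u)=\lambda\Gamma(v')$ with $\lambda\in[0,1]$ and $v'=\pi(v-4)$. When $v'\le\frac34$, this point is $\Gamma(\lambda v')$, so its distance from $u$ is at least $r$. Otherwise $\frac34<v'\le\min\{v-3,J\}$, so $S(v')$ and $S(v)$ are disjoint. Then (9) gives $\|u-T(u)\|\ge\frac12-3r_0$.
- If $r_0\le r\le2r_0$, then $T(u)$ lies on the curve, so $\|u-T(u)\|\ge r_0$.
- If $r\le r_0$ and $v\le J-\ell$, then $T(u)=\Gamma(v')$ with $v'\ge v+\ell$. Since $\Gamma(v)$ is the nearest point, (10) gives $2\|u-T(u)\|\ge\|\Gamma(v)-\Gamma(v')\|\ge\ell/10$.
- If $r\le r_0$ and $v\ge J-\ell$, then $T(u)=u^\dagger$. This case includes $u=u^\dagger$.

Now define

$$
F(u)=\sigma\big((u-T(u))/\epsilon_0\big).
$$

It is smooth and $A$-regular for an absolute $A$. By (12), its only zero is $u^\dagger$, and $\|F(u)\|=1$ whenever $\|u-u^\dagger\|\ge\epsilon_0$. This proves (a).

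**Step 4: part (b).** We use the standard argument that hidden random directions are revealed only a few at a time (see Carmon et al., 2020).

For $1\le j\le J-3$, call $u$ *$j$-blind* if $\langle u,e_i\rangle\le\|u\|/8$ for all $i>j$. Suppose the tuple is good, $u$ is $j$-blind, and $v\ge j+2$. Then $\Gamma(v)=\sum w_ie_i$ has at most three nonzero coefficients, all positive and with $i>j$. By (8), $\sum w_i\le2\|\Gamma(v)\|$. Hence $\langle u,\Gamma(v)\rangle\le\frac14\|u\|\|\Gamma(v)\|$, and

$$
\|u-\Gamma(v)\|\ge\tfrac{\sqrt{15}}4\|\Gamma(v)\|>\tfrac13 .\tag{13}
$$

In a neighborhood of $u$, membership in the tube and the nearest parameter can therefore be computed from $\Gamma$ on $(-\infty,j+2]$. The formula for $T$ then evaluates $\Gamma$ only at parameters up to $j+2+\ell$. All of this uses only $e_1,\dots,e_{j+3}$.

Let $O_j(u)$ be the list of the value and derivatives of $F$ computed in this way, set to zero when the computation is undefined. It is a function of $u,e_1,\dots,e_{j+3}$. It is the true answer whenever the tuple is good and $u$ is $j$-blind.

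Fix the random seed of an algorithm that makes $K\le J/4$ queries, and count its output as query $K+1$. Run it on the unconditioned tuple, answering query $k$ with $O_{3k}$. By induction, query $k$ depends only on $e_1,\dots,e_{3k}$. By independence and the cap bound, it fails to be $3k$-blind with probability at most $(J+2)e^{-d/128}$.

So, except with probability $2(J+2)^2e^{-d/800}$, the tuple is good and every query is blind. On this event the simulated and true runs coincide, and (13) with $v=J$ applies to the output. For large $d$, conditioning on goodness at most doubles the failure probability, which is then below $e^{-d/2000}$. Averaging over the seed proves (b).

**Step 5: part (c).** Let $\mathcal C=\{u:r(u)\le r_0,\ 0\le v(u)\le J+\ell\}$. For $u\in\mathcal C$, put $\Delta=\pi(v+\ell)-v$. Then $\Delta\in[\ell,3\ell]$ if $v\le J-\ell$, and $\Delta=J-v$ if $|v-J|\le\ell$. Consider a perturbed step

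$$
u^+=u+h\,(T(u)-u+w),\qquad0<h\le\ell^2,\quad\|w\|\le\ell^2 .\tag{14}
$$

In the next three displays, the implied constants are absolute and do not depend on $\ell$. Taylor's theorem gives

$$
T(u)-u=(\Gamma(v)-u)+\Delta\Gamma'(v)+\mathcal O(\ell^2),
$$

and therefore

$$
r(u^+)\le\|u^+-\Gamma(v+h\Delta)\|\le(1-h)r_0+h\,\mathcal O(\ell^2).
$$

For small $\ell$ this is at most $r_0$. The same bound for smaller $h$ shows that the segment $[u,u^+]$ stays in the tube. By (11) and the bound on $\nabla^2v$,

$$
v(u^+)=v+h\big(\vartheta\Delta+\mathcal O(\ell^2)\big),\qquad\vartheta\in[\tfrac23,2].
$$

Fix $\ell$ so small that this last error term is also at most $\ell/3$. If $v\le J-\ell$, then $h\ell/3\le v(u^+)-v\le7h\ell\le\ell$. If $|v-J|\le\ell$, then $|v(u^+)-J|\le(1-\frac23h)\ell+h\ell/3\le\ell$. So steps of the form (14) preserve $\mathcal C$. They advance until $|v-J|\le\ell$, and preserve that condition afterwards.

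On $\mathcal C$ we have $\|u-T(u)\|\le r_0+3A_0\ell\le1$. Hence $F(u)=\omega_u(u-T(u))$ for some $\omega_u\in[1,2/\epsilon_0]$. Set $c_1=\epsilon_0\ell^2/2$. Since $\|F\|\le1$ and $z_0=0$, induction gives

$$
z_k\le\frac{2\eta}{1-q},\qquad\|\xi_k\|\le2c_1\le\ell^2,\qquad\|u_{k+1}-u_k\|\le2\eta .
$$

Starting from $u_0=\Gamma(0)$, every step therefore has the form (14), with $h_k=\eta\omega_{u_k}\in[\eta,\ell^2]$ and $w=-\xi_k/\omega_{u_k}$. In particular $v(u_k)\le k$. For $k\le J-3$, (9) then gives $\|u_k-u^\dagger\|\ge\frac12-r_0\ge\frac13$.

After at most $\lceil3J/(\eta\ell)\rceil$ steps, $T(u_k)=u^\dagger$ holds permanently. From then on, $\varrho_k=\|u_k-u^\dagger\|$ satisfies

$$
\varrho_{k+1}\le(1-h_k)\varrho_k+\eta C_*z_k,\qquad z_{k+1}\le qz_k+h_k\varrho_k+\eta C_*z_k .
$$

Since $3\eta C_*\le(1-q)/2$, the quantity $\varrho_k+z_k/2$ contracts by the factor $\max\{1-\eta/2,(1+q)/2\}<1$. This proves (c). ∎

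### B.3 Proof of Theorem 5.8

Apply Lemma 5.5 to the random field of Lemma 5.7. This gives (a) and the unique equilibrium $x^\dagger=Ru^\dagger$. Each bilevel query is simulated by one query to $F$, so (c) follows from parts (a) and (b) of Lemma 5.7.

For convergence, put $u_k=x_k/R$ and divide the $z_k$ of Lemma 5.2 by $R$. We obtain the recursion of Lemma 5.7(c) with

$$
\eta=\beta G_0/R,\qquad C_*=4\Lambda R/G_0\ge1,\qquad q=1-\alpha\mu .
$$

Also $z_0=0$, because $\hat y_0=0=y^*(0)$. The step-size condition reads $4\beta\Lambda\le c_1\alpha\mu$. It follows from the bound in (b), since $\Lambda\le\alpha L_fb^2/\mu$. ∎

### B.4 Proof of Theorem 5.10

Chen, Deng and Teng (2009) prove that the following problem is PPAD-complete. Given payoff matrices $A_1,A_2\in[0,1]^{n\times n}$, find mixed strategies from which neither player can gain more than $1/n$ by deviating.

Let $d=2n$. For $u=(u_1,u_2)\in\mathbb R^{2n}$, define the logit response

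$$
T(u)=\big(\mathrm{softmax}(2n^2A_1u_2),\ \mathrm{softmax}(2n^2A_2^\top u_1)\big),\qquad F(u)=\sigma(u-T(u)).
$$

By Brouwer's theorem, $F$ has a zero in the product of the two simplices, and its norm is at most $\sqrt2$. The field is $A$-regular for an explicit $A=\mathrm{poly}(n)$. Apply Lemma 5.5 with $R=1$ and $x^\star=0$. Formula (7) and its gradient can be evaluated in polynomial time, and $G_0\ge1/\mathrm{poly}(n)$.

For a suitable $C$, the inequality $\|G(u)\|\le d^{-C}$ thus implies $\|u-T(u)\|\le1/(4n^2)$. Put $(\bar u_1,\bar u_2)=T(u)$. Softmax maximizes the entropy-regularized payoff, so

$$
\bar u_1^\top A_1u_2\ge\max_i(A_1u_2)_i-\frac{\log n}{2n^2}.
$$

Moreover $\|A_1(u_2-\bar u_2)\|_\infty\le\sqrt n/(4n^2)$. At $(\bar u_1,\bar u_2)$, the first player can therefore gain at most $(\log n+\sqrt n)/(2n^2)$, and the same holds for the second. For large $n$ this is below $1/(2n)$, which leaves room to round to rational strategies. ∎

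### B.5 Proof of Corollary 5.11

Choose the parameters in Appendix B.1 as follows. Take $t^2=1-s^2/2$, so that $D=s^2/2>0$. Take $L_f=c_1L/4$ and $b=LD/4$, and choose $R$ so that $3a\zeta=M$. Use the field of Lemma 5.7, and replace $\varphi$ in (7) by

$$
\tilde\varphi(y)=\sqrt{1+(y-Uu^\star)^\top Q(y-Uu^\star)}+\delta\psi(y).
$$

**The assumptions.** The square root has gradient of norm at most $\sqrt2$ and Hessian between $0$ and $Q$. Also $\delta\|\nabla\psi\|\le2C_\sigma\delta\le1$. Hence $f$ is $M$-Lipschitz and $\nabla f$ is $L_f$-Lipschitz. Since $s-s_0=D/(2(s+s_0))\ge D/4$,

$$
\|\nabla^2g\|\le\|H\|+b=L\frac{1-s}{1-s_0}+\frac{LD}4\le L .
$$

So Assumption 4.1 holds with $\rho=0$.

**The field.** At $y=Uu$, the gradient of the square root is a multiple of $QU(u-u^\star)$, which $P^\top$ annihilates. Therefore $G(x)=G_0F(x/R)$ as before, with

$$
G_0=\tfrac1{12}DMs_0\delta\ge c\,s^5M,\qquad\Phi(x)=a\zeta^2\sqrt{1+s_0^2\|x-x^\star\|^2/R^2}.
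$$

Lemma 5.2 still holds, as noted in Appendix A.2, and $\beta\le\mu^2/L^3\le c_1\mu^2/(4L_fb^2)$. The argument of Appendix B.3, with any fixed $x^\star$, proves (i).

**Part (ii).** Fix one realization of $F$ and take $x^\star=Ru^\dagger$. Then ITD converges to $x^\star$, and $\Phi(0)-\min\Phi\le a\zeta^2/2=\mathcal O(M^2/L)$. By Lemma 5.7(c), $\varrho_k=\|x_k-x^\star\|/R\ge\frac13$ for $k\le e^{cd}$. For these $k$,

$$
\|\nabla\Phi(x_k)\|=\frac M3\,b\nu t_0\,\frac{s_0^2\varrho_k}{\sqrt{1+s_0^2\varrho_k^2}}\ge c\,\kappa M .
$$

The last step uses $b\nu\ge\kappa D/8$, and the fact that $D,s_0,t_0$ are bounded below by absolute constants when $\kappa\ge2$. ∎

## C Proof of Theorem 5.13

One sweep of $N$ inner steps gives

$$
\hat y_k=y^*(x_k)+(I-\chi(H))\big(\hat y_{k-1}-y^*(x_k)\big).
$$

Its Jacobian in $x_k$ is $\chi(H)H^{-1}B$, which yields the formula for $G_N$. Lemma 5.2 holds with $q=\max_{[\mu,L]}|1-\chi|<1$ and with $2L_fb^2/\mu^2$ in place of $4\Lambda$. Put $\bar\chi=(\max\chi+\min\chi)/2$, so that the range of $\chi$ on $[\mu,L]$ is $\bar\chi[1-s_N,1+s_N]$.

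*Part (i).* Put $w=H^{-1}B(x-x')$. The identity in Appendix A.1 gives

$$
\langle G_N(x)-G_N(x'),x-x'\rangle=\langle\chi(H)w,\bar Qw\rangle\ge\tfrac12a\bar\chi|D_N|\frac{\underline b^2}{L^2}\|x-x'\|^2 .
$$

Now apply Lemma A.1.

*Part (ii).* Repeat Appendix B.1 with $s_N,D_N$ in place of $s,D$, changing only $g$ and $\zeta$. By continuity, there are $\lambda_\pm\in[\mu,L]$ with $\chi(\lambda_\pm)=\bar\chi(1\pm s_0)$. Set

$$
H=\mathrm{diag}(\lambda_-I,\lambda_+I),\qquad B=b'HU,\qquad\zeta=b'R,
$$

where $b'>0$ is chosen so that $B^\top B=b^2I$. Then $y^*(x)=\zeta Ux/R$ and $\chi(H)U=\bar\chi t_0P$. By (6), $\Phi$ is an isotropic quadratic independent of $F$, and

$$
G_N(x)=b'\bar\chi t_0P^\top\nabla f(y^*(x))=a\,b'^2\bar\chi s_0t_0\delta R\;F(x/R).
$$

The argument of Appendix B.3 applies with a dimension-free $C_*\ge1$.

*Part (iii).* Here $\chi$ ranges over $[1-(1-1/\kappa)^N,1]$. So $D_N$ is given by (2) with $\kappa$ replaced by $\kappa_N=(1-(1-1/\kappa)^N)^{-1}$. By Lemma 5.1, it has the sign of

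$$
\sqrt{\kappa_N}-\frac{\sqrt{\kappa_f}+1}{\sqrt{\kappa_f}-1}.
$$

Squaring both terms and taking reciprocals gives the claim.

*Part (iv).* The polynomial $1-\chi/\bar\chi$ has degree at most $N$, equals $1$ at $0$, and has maximum modulus $s_N$ on $[\mu,L]$. Put $\lambda_*=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. The extremal property of Chebyshev polynomials gives

$$
s_N\ge\frac2{\lambda_*^N+\lambda_*^{-N}}.
$$

Equality holds when the $1/\alpha_j$ are the Chebyshev nodes of $[\mu,L]$, and that schedule is contractive. Finally, $D_N$ has the sign of $s_N-\sqrt{1-t^2}$, and $\sqrt{1-t^2}=2/(\kappa_f^{1/2}+\kappa_f^{-1/2})$. Comparing $\lambda_*^N$ with $\sqrt{\kappa_f}$ completes the proof. ∎
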